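\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}

\title{\bf Sharp in-plane load classes and energy bounds for a clamped non-linear plate, through a one-sided Korn inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the totally clamped non-linear Kirchhoff--Love plate under an in-plane load $-\dv S$. Its energy can be bounded below by balancing the load with a positive definite membrane tensor, and we determine how far this argument extends. A square integrable tensor of this kind exists whenever the symmetric part of $S$ is bounded and the skew part lies in the Lorentz space $L^{4,4/3}$. Examples show that the first condition cannot be weakened in the Lebesgue scale, nor the second in the Lorentz scale. For a fixed plate, $2\le r\le\infty$ and $t\to\infty$, the lowest energy over all $S$ with $\|S\|_{L^r}\le t$ has the exact order $-t^{4r/(2r-1)}$. For skew $S$, that is, for distributed couples, the order is $-t^{16r/(9r-4)}$ if $r<4$, $-t^2\log t$ if $r=4$, and $-t^2$ if $r>4$. The main tool is a one-sided Korn inequality in any dimension $n\ge2$. For fields supported in a bounded open set and $1<p<\infty$, the $L^p$ norm of the positive part of the strain controls the full gradient in $L^1$ and the rotation in $L^{2p/(p+1),2p}$, and no smaller Lorentz space is possible for the rotation.
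\end{abstract}

\section{Introduction}

In this article we study how rough the in-plane load on a clamped plate may be before tension alone can no longer carry it, and how low the energy falls beyond that point.

Our starting point is the existence proof of Botelho \cite[Section 2]{Bo}. Given a bounded in-plane load $P$, he constructs a positive definite tensor $T$ with $\dv T+P=0$. The part of the work of $P$ which is quadratic in the deflection then has a favorable sign. For a clamped plate this gives a lower bound for the energy which is quadratic in the load and independent of the bending stiffness.

Existence of minimizers was obtained by Ciarlet and Destuynder \cite{CD} for small in-plane loads, and by Rabier \cite{Ra} for totally clamped plates with no smallness condition. Other boundary conditions are treated by Maddalena, Percivale and Tomarelli \cite{MPT} and by Giang and Mardare \cite{GM}. Rabier's method and its extension in \cite{GM} proceed by contradiction and give no rate in terms of the load.

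By duality, the existence of $T$ amounts to controlling the work of the load by the positive part of the linear strain. The same issue arises for masonry \cite{GG} and for the relaxed F\"oppl membrane of Conti, Maggi and M\"uller \cite{CMM}. In those theories one controls the whole strain in $L^1$. This gives no $L^1$ bound for the gradient, since Korn's inequality fails in $L^1$ \cite{Or,CFM}; see \cite{Ca} for a recent description of the gap between $BD$ and $BV$. If the strain is bounded above by a constant, the theory of monotone maps does give a $BV$ bound \cite{AA}. We show that an upper bound in any $L^p$, $p>1$, is enough, and we find the exact integrability of the rotation. In contrast with the elliptic estimates for cone-valued fields in \cite{GRS}, the cone here contains rank-one matrices, and the full gradient gains no Lebesgue exponent.

We now describe the model. The middle surface is a bounded Lipschitz domain $\Omega\subset\R^2$. The in-plane displacement $u$ and the deflection $w$ range over
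$$U=W_0^{1,2}(\Omega;\R^2)\times W^{2,2}_0(\Omega).$$
We write $e(u)$ and $\omega(u)$ for the symmetric and skew parts of $\nabla u$, and
$$\gamma=\gamma(u,w)=e(u)+\tfrac12\nabla w\otimes\nabla w .$$
Let $H$ and $\tilde H$ be fixed symmetric fourth order tensors, positive definite on symmetric matrices. For $S\in L^2(\Omega;\R^{2\times2})$, the energy under the load $P=-\dv S$ is
$$J_S(u,w)=\frac12\int_\Omega H\gamma:\gamma\,dx+\frac12\int_\Omega\tilde H\nabla^2w:\nabla^2w\,dx-\int_\Omega S:\nabla u\,dx .$$
Every in-plane load acting continuously on $U$ has this form. A skew $S$ is a distribution of couples about the normal to the plate. For $2\le r\le\infty$ we set
$$\mathcal E_r(t)=\sup\Big\{-\inf_UJ_S\;:\;\|S\|_r\le t\Big\},$$
and we denote by $\mathcal E^c_r(t)$ the same supremum restricted to skew $S$.

Theorem \ref{tensor} gives the optimal classes of loads admitting a positive tensor $T\in L^2$, in the Lebesgue scale for the symmetric part of $S$ and in the Lorentz scale for the skew part. Theorem \ref{main} gives the exact orders of $\mathcal E_r(t)$ and $\mathcal E^c_r(t)$ for large $t$. In particular $\mathcal E_2(t)$ has order $t^{8/3}$, which is a sharp quantitative form of Rabier's theorem for loads in $W^{-1,2}$. Both theorems rest on the inequality of Section 3, prepared in Section 2, and on the examples of Section 4.

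Finally we fix some notation, used in any dimension $n\ge2$. For a symmetric matrix $a$, the number $a^+$ is the positive part of its largest eigenvalue, and $e^+(u)=e(u)^+$. For the plate,
\begin{equation}\label{eplus}
e^+(u)\le|\gamma(u,w)| .
\end{equation}
The decreasing rearrangement of $|f|$ is $f^*$, and
$$f^{**}(\mu)=\frac1\mu\int_0^\mu f^*,\qquad \|f\|_{a,s}=\|\mu^{1/a}f^*(\mu)\|_{L^s(d\mu/\mu)}.$$
We use Hardy's inequality and the usual inclusions and duality for the Lorentz spaces $L^{a,s}$, see \cite{BS}. A rigid displacement is an affine map with skew gradient. The closed unit ball is $B$. Positive constants $c,C$ may change from line to line.

\section{An auxiliary result on monotone fields}

In this section we prove a one-sided analogue of Lipschitz truncation \cite{AF}, which is needed in Section 3. Balls are replaced by ellipsoids adapted to a monotone map. They are modeled on Macbeath regions \cite{ELR} and on sections of convex functions \cite{CG}. Constants depend only on $n$ unless otherwise indicated.

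For a $C^1$ field $u$ we have
\begin{equation}\label{seg}
(u(y)-u(x))\cdot(y-x)\le|y-x|^2\int_0^1e^+(u)(x+s(y-x))\,ds .
\end{equation}
We call a bounded measurable set $F\subset\R^n$ \emph{$K$-exceptional} for $u$ if
$$(u(y)-u(x))\cdot(y-x)\le K|y-x|^2\qquad\text{for all }x,y\notin F .$$

\begin{remark}\label{ext}
Let $u$ be Lipschitz, $K>0$, and let $F$ be $K$-exceptional. Then there is a Lipschitz map $f:\R^n\to\R^n$, equal to $3Kx-u(x)$ outside $F$, with
\begin{equation}\label{mono}
M(x,y):=(f(x)-f(y))\cdot(x-y)\ge K|x-y|^2\qquad\text{for all }x,y\in\R^n .
\end{equation}
Indeed, outside $F$ this holds with $2K$ in place of $K$. For small $\varepsilon>0$ the map $x-\varepsilon f(x)$ therefore has Lipschitz constant at most $1-\varepsilon K$ there. Kirszbraun's theorem extends it to $\R^n$ with the same constant, which gives (\ref{mono}).
\end{remark}

\begin{lem}\label{ell}
Let $f$ be Lipschitz and satisfy (\ref{mono}). To each $z\in\R^n$ and $h>0$ we may assign an invertible matrix $A=A(z,h)$, and the ellipsoid $\Sigma(z,h)=z+AB$, so that:
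\begin{enumerate}
\item[(a)] $K|A|^2\le Ch$, and $|A^T(f-R)|\le Ch$ on $\Sigma(z,h)$ for some rigid displacement $R$;
\item[(b)] if $M(z+v,z-v)\le h$, then $v\in4\sqrt n\,AB$;
\item[(c)] if $\Sigma(z,h)$ meets $\Sigma(z',h')$ and $h'\le4h$, then $A(z',h')B\subset CA(z,h)B$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $Q_z(v)=M(z+v,z-v)$. Monotonicity gives $Q_z(sv)\le sQ_z(v)$ for $0\le s\le1$. Expanding the products, we find
\begin{gather}
\sum_{i,j=\pm1}M(z+iv,z+jv')=Q_z(v)+Q_z(v'),\label{par}\\
\sum_i\alpha_iM(x_i,x)=\frac12\sum_{i,j}\alpha_i\alpha_jM(x_i,x_j),\label{bar}
\end{gather}
the latter for every convex combination $x=\sum\alpha_ix_i$.

We claim that if $X=-X$ and $Q_z\le h$ on $X$, then
\begin{equation}\label{hull}
M(x,y)\le28h\qquad\text{for all }x,y\in z+\tfrac34\conv X .
\end{equation}
By (\ref{par}), $M\le2h$ for pairs of points of $z+X$. Write $x=z+\frac34a$ and $y=z+\frac34a'$ with $a,a'\in\conv X$. For $v\in X$ we have
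$$x=\tfrac18(z+v)+\tfrac18(z-v)+\tfrac34(z+a).$$
Expanding $a$ as a convex combination of points of $X$, we get $M(z+v,x)\le8h$ from (\ref{bar}). Next,
$$y=\tfrac17x+\tfrac67\big(z+\tfrac78a'-\tfrac18a\big),$$
and (\ref{bar}) gives in the same way $\frac17M(x,y)\le4h$. This proves (\ref{hull}).

Now take $X=\{Q_z\le h\}$, a compact symmetric neighborhood of $0$. By John's theorem we may choose $A$ with
$$4AB\subset\conv X\subset4\sqrt n\,AB.$$
Then (b) holds, and $M\le28h$ for pairs of points of $z+3AB$. With (\ref{mono}), this gives $K|A|^2\le Ch$.

The substitution $\tilde f(\xi)=A^Tf(z+A\xi)$ preserves $M$ and maps the rigid displacements onto themselves. After subtracting one of them, we may assume that $\tilde f(0)=0$ and that the matrix $\tilde f(\mathbf e_i)\cdot\mathbf e_j$ is symmetric. The bounds on $M$ for the pairs $(\xi,0)$, $(\xi',0)$ and $(\xi,\xi')$ give
$$|\tilde f(\xi)\cdot\xi'+\tilde f(\xi')\cdot\xi|\le56h\qquad(\xi,\xi'\in B).$$
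Taking basis vectors for $\xi$ and $\xi'$, we get $|\tilde f(\mathbf e_j)|\le Ch$. Taking a basis vector only for $\xi'$, we then get $|\tilde f|\le Ch$ on $B$. This proves (a).

For (c), let $y$ be a common point, $d=z-y$ and $v\in A(z',h')B$. Then $y\pm2d\in z+3AB$ and $y\pm v\in z'+2A(z',h')B$, so that $Q_y\le112h$ on $\{\pm2d,\pm v\}$. Since $z\pm v/4=y+\frac12(2d)\pm\frac14v$, (\ref{hull}) gives $Q_z(v/4)\le Ch$. Hence $Q_z(cv)\le h$, and (b) applies.
\end{proof}

\begin{lem}\label{means}
There is $\delta_0=\delta_0(n)>0$ with the following property. Let $v\in C^1(B;\R^n)$ satisfy $|v|\le1$ outside a set of measure at most $\delta_0|B|$. Let $D,D'\subset\frac12B$ be ellipsoids with centers $a,a'$, diameters at most $\eta\le1$ and volumes at least $\beta>0$. Then the mean values of $v$ on $D$ and $D'$ satisfy
$$(v_{D'}-v_D)\cdot(a'-a)\le C\eta+\frac C\beta\int_Be^+(v)\,dx .$$
\end{lem}

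\begin{proof}
Write $g=e^+(v)$. Fix $x\in\frac12B$ with $v(x)\ne0$. Consider the cone of points $y=x+s\theta$ with $0<s<\frac12$, $|\theta|=1$ and $-v(x)\cdot\theta\ge|v(x)|/2$. We choose $\delta_0|B|$ to be half the volume of this cone. Then $|v(y)|\le1$ on at least half of the cone, and at such points
$$\tfrac12|v(x)|\le1+\int_0^{1/2}g(x+s'\theta)\,ds'.$$
Averaging over them, we obtain $|v(x)|\le C+C\int_Bg(y)|x-y|^{1-n}dy$. The means of $|v|$ on $D$ and $D'$ are thus at most $C+C\beta^{-1}\int_Bg$.

Now average (\ref{seg}) for $v$ over $x\in D$ and $y\in D'$. The right side is at most $2^n\beta^{-1}\int_Bg$, as we see by integrating first in $x$ when $s\le\frac12$ and first in $y$ otherwise. On the left we replace $y-x$ by $a'-a$. The error is at most $2\eta$ times the sum of the two means of $|v|$.
\end{proof}

\begin{lem}\label{trunc}
Let $u\in C^1(\R^n;\R^n)$ be Lipschitz, and assume that $g=e^+(u)$ has compact support. Then for every $\lambda>0$ there is a $\lambda$-exceptional set of measure at most $C\|g\|_1/\lambda$.
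\end{lem}

\begin{proof}
If $g=0$, the empty set works by (\ref{seg}). Otherwise let $m(\lambda)$ be the infimum of the measures of $\lambda$-exceptional sets. We shall prove that, for every $K\ge1$,
\begin{equation}\label{good}
m(\lambda)\le C_0\,m(K\lambda)+C_K\|g\|_1/\lambda,
\end{equation}
where $C_0\ge1$ does not depend on $K$. Since $m$ vanishes for large arguments, iteration with $K=2C_0$ gives $\lambda m(\lambda)\le2C_K\|g\|_1$, and the lemma follows. Dividing $u$ by $\lambda$, we may assume $\lambda=1$ in (\ref{good}).

Let $F$ be $K$-exceptional. Take $f$ from Remark \ref{ext} and the ellipsoids from Lemma \ref{ell}. For a number $\kappa>0$ to be chosen, call $\Sigma=\Sigma(z,h)$ \emph{bad} if
$$|F\cap\Sigma|>\delta_0|\Sigma|\qquad\text{or}\qquad\int_\Sigma g\,dx>\kappa|\Sigma| .$$
Let $E$ be the union of $F$ and of the interiors of $z+9\sqrt n\,A(z,h)B$ over all bad ellipsoids.

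Bad ellipsoids have bounded volumes. By (b) and the Lipschitz continuity of $f$, their parameters $h$ are bounded, and by (a) so are their diameters. They all meet the bounded set $F\cup\operatorname{supp}g$, so $E$ is bounded. We run through the dyadic ranges of $h$ in decreasing order, each time adding a maximal disjoint family of bad ellipsoids which avoid those already chosen. Every bad $\Sigma(z',h')$ then meets a chosen $\Sigma(z,h)$ with $h'\le2h$. By (c), fixed dilates of the chosen ellipsoids cover $E\setminus F$. Hence
\begin{equation}\label{Esize}
|E|\le|F|+C\big(|F|/\delta_0+\|g\|_1/\kappa\big).
\end{equation}
It remains to show that $E$ is $1$-exceptional if $\kappa=\kappa(n,K)$ is small.

Let $x,y\notin E$ and write $y-x=\ell\tau$ with $|\tau|=1$, $\ell>0$. We may assume $(u(y)-u(x))\cdot\tau>0$, so that $(f(y)-f(x))\cdot\tau\le3K\ell$. Put $\theta=1/(64\sqrt n)$ and, for $k\in\mathbb Z$,
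$$d_k=\frac\ell2(1-\theta)^{|k|},\qquad z_k=\begin{cases}y-d_k\tau,&k\ge0,\\x+d_k\tau,&k\le0,\end{cases}$$
$$\Delta_k=\big(f(z_k+\tfrac12d_k\tau)-f(z_k-\tfrac12d_k\tau)\big)\cdot\tau,\qquad a_k=\sum_j2^{-|j-k|}\Delta_j,\qquad h_k=a_kd_k .$$
The function $f\cdot\tau$ increases along $[x,y]$, and the intervals defining the $\Delta_k$ have bounded overlap. Therefore
$$\sum_ka_k\le CK\ell.$$
Also $h_{k\pm1}\le4h_k$ and $\theta d_k\le|z_{k+1}-z_k|\le2\theta d_k$.

Write $A_k=A(z_k,h_k)$. Since $d_k\Delta_k\le h_k$, (b) gives $d_k\tau\in8\sqrt n\,A_kB$. This has two consequences. First, $\Sigma(z_k,h_k)$ is not bad, for otherwise $x$ or $y$ would lie in $E$. Second, $z_{k+1}\in z_k+\frac14A_kB$, so that by (c) the matrix $A_k^{-1}A_{k+1}$ and its inverse are bounded by $C$.

With $R$ given by (a), define on $B$
$$v(\xi)=\frac1{C_1h_k}A_k^T\big(u+R-3Kz_k\big)(z_k+A_k\xi).$$
At points $x'\notin F$ we have $(u+R)(x')-3Kz_k=3K(x'-z_k)-(f-R)(x')$. So (a) gives $|v|\le1$ at the corresponding points, if $C_1=C_1(n)$ is large. Moreover $\int_Be^+(v)\le C\kappa$, because $|A_k|^2\le Ch_k$.

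For small $\eta>0$, let $\bar u_k$ be the mean of $u\cdot\tau$ on $z_k+\eta A_kB$. We apply Lemma \ref{means} with
$$D=\eta B,\qquad D'=A_k^{-1}(z_{k+1}-z_k+\eta A_{k+1}B).$$
The rigid displacement does not contribute to the left side, and we obtain
$$|z_{k+1}-z_k|(\bar u_{k+1}-\bar u_k)\le Ch_k(\eta+\eta^{-n}\kappa).$$
Thus $\bar u_{k+1}-\bar u_k\le Ca_k(\eta+\eta^{-n}\kappa)$. Since $A_k\to0$ as $|k|\to\infty$, summation gives
$$(u(y)-u(x))\cdot\tau\le CK\ell\,(\eta+\eta^{-n}\kappa).$$
Choosing first $\eta$ and then $\kappa$ small in terms of $n$ and $K$, we make the right side at most $\ell$. Together with (\ref{Esize}), this proves (\ref{good}).
\end{proof}

\section{A one-sided Korn inequality}

We begin with two elementary estimates.

\begin{remark}
Let $v$ be a compactly supported Lipschitz field. Since $\int\tr e(v)\,dx=0$, the positive and negative eigenvalues of $e(v)$ have the same total mass. Hence
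\begin{equation}\label{L1}
\|e(v)\|_1\le2n\|e^+(v)\|_1 .
\end{equation}
Next, $\int v_{i,j}v_{j,i}\,dx=\int(\dv v)^2dx$. If $\lambda_i$ are the eigenvalues of $e(v)$, this reads
\begin{equation}\label{null}
\int|\omega(v)|^2dx=-\int\sum_{i\ne j}\lambda_i\lambda_j\,dx\le n^2\int e^+(v)\,|e(v)|\,dx .
\end{equation}
\end{remark}

\begin{thm}\label{korn}
Let $n\ge2$, $u\in C_c^\infty(\R^n;\R^n)$ and $g=e^+(u)$. Then
\begin{equation}\label{rearr}
\int_\mu^\infty\big(\omega(u)^*\big)^2\le C(n)\,\|g\|_1\,g^{**}(\mu)\qquad\text{for all }\mu>0 .
\end{equation}
If $1<p<\infty$, $q=2p/(p+1)$ and $u$ is supported in a bounded open set $\Omega$, then
\begin{equation}\label{onesided}
\|\nabla u\|_1+\|\omega(u)\|_{q,2p}\le C(n,p,\Omega)\,\|e^+(u)\|_p .
\end{equation}
\end{thm}

\begin{proof}
By (\ref{null}) we may assume $g\ne0$. Let $\lambda=C_2g^{**}(\mu)$, where $C_2\ge1$ is the constant of Lemma \ref{trunc}. We apply that lemma to $u(x)-g^*(\mu)x$. For this field $e^+=(g-g^*(\mu))_+$, whose integral is at most $\mu g^{**}(\mu)$. We obtain a set $E$ with $|E|\le\mu$ which is $2\lambda$-exceptional for $u$.

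Take $f$ from Remark \ref{ext} with $K=2\lambda$, and put $v(x)=6\lambda x-f(x)$. Then $v$ is Lipschitz and $e^+(v)\le4\lambda$. Outside the bounded set $E$ we have $v=u$, and so $\nabla v=\nabla u$ almost everywhere there. In particular $v$ has compact support, and
$$\|e^+(v)\|_1\le\|g\|_1+4\lambda\mu\le C\|g\|_1 .$$
From (\ref{null}) and (\ref{L1}),
$$\int_{\R^n\setminus E}|\omega(u)|^2dx\le\int|\omega(v)|^2dx\le C\lambda\|g\|_1 ,$$
which gives (\ref{rearr}).

It follows that $\mu\,\omega(u)^*(2\mu)^2\le C\|g\|_1g^{**}(\mu)$. Since $2p/q-1=p$, Hardy's inequality yields
$$\|\omega(u)\|_{q,2p}^{2p}=\int_0^\infty\big(\mu\,\omega(u)^*(\mu)^2\big)^pd\mu\le C\|g\|_1^p\|g\|_p^p .$$
On a bounded set we have $\|g\|_1\le C\|g\|_p$, and also $L^{q,2p}\subset L^1$ because $q>1$. With (\ref{L1}), this proves (\ref{onesided}).
\end{proof}

\begin{cor}
Let $u\in L^1(\R^n;\R^n)$ have compact support. Assume that $e(u)\le GI$ in the sense of distributions, where $0\le G\in L^p(\R^n)$ and $1<p<\infty$. Then $u\in BV(\R^n;\R^n)$, and the skew part of its derivative is a function in $L^{q,2p}$.
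\end{cor}

\begin{proof}
The mollifications $u_\varepsilon$ are supported in a fixed ball and satisfy $\|e^+(u_\varepsilon)\|_p\le\|G\|_p$. We apply (\ref{onesided}) and let $\varepsilon\to0$, using the reflexivity of $L^{q,2p}$.
\end{proof}

With $p=2$, this applies to the in-plane displacements of finite energy in the relaxed F\"oppl theory of clamped membranes \cite{CMM}. To our knowledge it had remained open whether they belong to $BV$.

\section{A family of wrinkled displacements}

In this section we construct the examples. A line along which the plate is shortened is split into three parallel lines, which periodically exchange their shares of the shortening. The exchange makes the strips between them rotate. The total shortening is conserved, so the step can be repeated on each line. At the end each line is replaced by a wrinkle.

Fields of the form $(\phi_{,1},-\phi_{,2})$ are familiar from counterexamples to Korn's inequality, see \cite{CFM}. Choosing $u$ so that two components of $\gamma$ vanish is a device from the theory of compressed films \cite{BCDM}.

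\begin{thm}\label{example}
Let $1<p<\infty$ and $q=2p/(p+1)$. There are $\delta\in(0,\frac1{12}]$ and $c_0,c,C>0$, depending only on $p$, with the following property. For each integer $N\ge1$ and each $0<b\le\delta/N$ there is a smooth pair $(u,w)$, compactly supported in $(-2,2)^2$, such that
\begin{enumerate}
\item[(i)] $\|\gamma(u,w)\|_p\le C$ and $\|\nabla^2w\|_2\le C/(\delta^Nb)$;
\item[(ii)] $\omega(u)^*(\mu)\ge cN^{-1/(2p)}\mu^{-1/q}$ for $c_02^{-N}b\le\mu\le c_0b$;
\item[(iii)] if $N=1$, then $|e(u)|\ge c/b$ on a set of measure at least $cb$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\varepsilon=N^{-1/(2p)}$ and $b_k=\delta^kb$. Until $\delta$ is fixed in Step 4, the constants $C$ do not depend on it.

\emph{Step 1: the lines and their shares.} We use words $\sigma$ in the letters $-1,0,1$, of length $k=|\sigma|\le N$. Removing the last letter of $\sigma$ gives its parent $\hat\sigma$. Define
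$$y_\emptyset=0,\qquad y_{\sigma i}=y_\sigma+ib_k,\qquad I_\sigma=[y_\sigma-2b_k,y_\sigma+2b_k].$$
The three intervals $I_{\sigma i}$ are disjoint and contained in $I_\sigma$. Starting from $m_\emptyset=1$, define smooth functions of $x_1$ by
$$\rho_\sigma=\frac{m_\sigma}{b_k},\qquad\nu_\sigma=\frac{\varepsilon\rho_\sigma^{1/q}}{m_\sigma},\qquad\Theta_\sigma(x_1)=\int_0^{x_1}\nu_\sigma,$$
$$m_{\sigma(\pm1)}=m_\sigma\big(\tfrac13+\tfrac1{12}\cos\Theta_\sigma\big),\qquad m_{\sigma0}=m_\sigma\big(\tfrac13-\tfrac16\cos\Theta_\sigma\big).$$
Then $\sum_im_{\sigma i}=m_\sigma$ and $\frac16\le m_{\sigma i}/m_\sigma\le\frac12$. Consequently
\begin{equation}\label{growth}
2\le\frac1{6\delta}\le\frac{\rho_{\sigma i}}{\rho_\sigma}\le\frac1{2\delta},\qquad\frac{\nu_{\sigma i}}{\nu_\sigma}\ge2(6\delta)^{-1/q}.
\end{equation}
The frequencies $\nu_\sigma$ have been chosen so that
\begin{equation}\label{freq}
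m_\sigma\nu_\sigma=\varepsilon\rho_\sigma^{1/q},\qquad m_\sigma b_k\nu_\sigma^2=\varepsilon^2\rho_\sigma^{1/p},\qquad\delta^{-1/q}\le\nu_\sigma\le1/b_k .
\end{equation}
For the last two inequalities we used $b\le\delta/N$ and $\rho_\sigma\ge1$.

The function $\log m_\sigma$ is a sum, over the proper ancestors $\tau$ of $\sigma$, of one of two fixed smooth periodic functions evaluated at $\Theta_\tau$. By (\ref{growth}), $|(\log m_\sigma)'|\le C\nu_{\hat\sigma}$. This implies $|\nu_\tau'|\le C\nu_\tau^2$ for every $\tau$. Differentiating once more, we have
\begin{equation}\label{der}
|(\log m_\sigma)'|\le C\nu_{\hat\sigma},\qquad|(\log m_\sigma)''|\le C\nu_{\hat\sigma}^2\qquad(\sigma\ne\emptyset).
\end{equation}

\emph{Step 2: the displacement.} Fix an even $\psi\in C_c^\infty(-1,1)$ with $\frac12\int\psi'^2=1$. Then $\chi(s)=\psi'(s/b_N)^2/(2b_N)$ is an even probability density. With convolution in the variable $x_2$, set
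$$\tilde w=\sum_{|\sigma|=N}\sqrt{m_\sigma(x_1)b_N}\;\psi\Big(\frac{x_2-y_\sigma}{b_N}\Big),\qquad\tilde\phi=\chi*\sum_{|\sigma|=N}\tfrac12m_\sigma(x_1)|x_2-y_\sigma| .$$
The terms of $\tilde w$ have disjoint supports, so $\tilde\phi_{,22}=\frac12\tilde w_{,2}^2$. Telescoping over the generations gives
\begin{equation}\label{tents}
\tilde\phi=\chi*\Big(\tfrac12|x_2|+\sum_{|\sigma|<N}m_{\sigma1}(x_1)\big(b_{|\sigma|}-|x_2-y_\sigma|\big)_+\Big).
\end{equation}
After convolution, the term with index $\sigma$ vanishes for $x_2\notin I_\sigma$.

Take $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Define
$$\phi=\zeta(x_1)^2\zeta(x_2)\tilde\phi,\qquad w=\zeta(x_1)\tilde w,\qquad u=\big(\phi_{,1}-\tfrac12ww_{,1},\,-\phi_{,2}\big).$$
Locally $w$ is a function of $x_1$ times a function of $x_2$, so that $ww_{,12}=w_{,1}w_{,2}$. Therefore
$$\gamma_{11}=\phi_{,11}-\tfrac12ww_{,11},\qquad\gamma_{12}=0,\qquad\gamma_{22}=-\zeta(x_1)^2\big(\zeta''(x_2)\tilde\phi+2\zeta'(x_2)\tilde\phi_{,2}\big).$$

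\emph{Step 3: the energy.} Let $\rho(x)=\rho_\sigma(x_1)$, where $\sigma$ is the longest word with $|\sigma|<N$ and $x_2\in I_\sigma$. Let $\rho(x)=0$ if there is no such word. The $m_\sigma$ of each generation add up to $1$, so
$$\int_{(-2,2)^2}\rho\,dx\le16N .$$
On this square $|\tilde\phi|+|\tilde\phi_{,2}|\le C$. By (\ref{freq}), (\ref{der}) and (\ref{tents}), summing over ancestors with the help of (\ref{growth}),
\begin{equation}\label{phi11}
|\phi|+|\phi_{,1}|+|\phi_{,11}|+|ww_{,11}|\le C(1+\varepsilon^2\rho^{1/p}).
\end{equation}
Hence $\|\gamma\|_p^p\le C(1+\varepsilon^{2p}N)\le C$. For $|\sigma|=N$ and $x_2\in I_\sigma$ we have $|\nabla^2w|^2\le Cm_\sigma b_N^{-3}$, so $\|\nabla^2w\|_2^2\le Cb_N^{-2}$. This proves (i).

\emph{Step 4: the rotation.} For $k=|\sigma|<N$ consider the strip
$$\Gamma_\sigma=[-1,1]\times[y_\sigma+\tfrac13b_k,\,y_\sigma+\tfrac23b_k].$$
Its values of $x_2$ avoid the intervals $I_{\sigma i}$. So the strips are disjoint, and $w$ vanishes near them. On $\Gamma_\sigma$ only $\sigma$ and its ancestors contribute to $\phi_{,12}$, and the term with index $\sigma$ contributes exactly $-m_{\sigma1}'$. By (\ref{growth})--(\ref{der}),
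$$\omega(u)_{12}=\phi_{,12}=\varepsilon\rho_\sigma^{1/q}\big(\tfrac1{12}\sin\Theta_\sigma+O(\delta^{1/q})\big)\qquad\text{on }\Gamma_\sigma .$$

Consider an interval between consecutive zeros of $\sin\Theta_\sigma$. Its length is at most $\pi\delta^{1/q}$, and $\log m_\sigma$ varies on it by at most $C\delta^{1/q}$. We fix $\delta$ so small that this length is at most $\frac12$, that $\rho_\sigma$ and $\nu_\sigma$ vary on the interval by at most a factor $2$, and that the $O$-term above is at most $\frac1{48}$ in absolute value. Then $|\sin\Theta_\sigma|\ge\frac12$ on at least a third of the interval.

Let $1/b\le R\le2^{N-1}/b$, and define
\begin{align*}
Z_\sigma&=\{x_1\in[-\tfrac12,\tfrac12]\;:\;R\le\rho_\sigma\le R/\delta\},\\
Z_\sigma'&=\{x_1\in[-1,1]\;:\;\rho_\sigma\ge R/2,\ |\sin\Theta_\sigma|\ge\tfrac12\}.
\end{align*}
By the preceding paragraph, $|Z'_\sigma|\ge|Z_\sigma|/3$. For fixed $x_1$, stop each branch of words at the first $\sigma$ with $\rho_\sigma(x_1)\ge R$. By (\ref{growth}), this happens at a length less than $N$, and then $\rho_\sigma\le R/\delta$. The $m_\sigma(x_1)$ of the stopped words add up to $1$. Thus
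$$\sum_{|\sigma|<N}\frac{b_{|\sigma|}}3|Z_\sigma'|\ge\frac19\sum_{|\sigma|<N}\int_{Z_\sigma}\frac{m_\sigma}{\rho_\sigma}\,dx_1\ge\frac\delta{9R}.$$
So $|\omega(u)_{12}|=|\phi_{,12}|\ge c\varepsilon R^{1/q}$ on a set of measure at least $\delta/(9R)$. With $c_0=\delta/10$ and $R=c_0/\mu$, this proves (ii) for $\mu\ge c_02^{1-N}b$. The remaining values of $\mu$ follow by monotonicity, after decreasing $c$.

Finally, on $[-1,1]^2$ we have $e(u)_{22}=-\sum_{|\sigma|=N}m_\sigma\chi(x_2-y_\sigma)$. If $N=1$, then $m_\sigma\ge\frac16$, and (iii) follows.
\end{proof}

The change $(u,w)\mapsto(\ell u,\ell w)((x-x_0)/\ell)$ preserves the values of $\gamma$ and $\nabla u$. We may therefore place these pairs in any non-empty open set, changing only the constants. By (ii),
\begin{equation}\label{lor}
\|\omega(u)\|_{q,s}\ge cN^{\frac1s-\frac1{2p}}\qquad(1\le s<\infty).
\end{equation}

\begin{cor}\label{sharp}
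Let $\Omega\subset\R^n$, $n\ge2$, be bounded, open and non-empty. Let $1<p,a<\infty$, $1\le s\le\infty$ and $q=2p/(p+1)$. An inequality
$$\|\omega(u)\|_{a,s}\le C\|e^+(u)\|_p\qquad\text{for all }u\in C_c^\infty(\Omega;\R^n)$$
holds if and only if $a<q$, or $a=q$ and $s\ge2p$. In particular it fails for the $L^q$ norm.
\end{cor}

\begin{proof}
Sufficiency follows from Theorem \ref{korn}. For $n=2$, (\ref{eplus}) and (\ref{lor}) exclude the case $a=q$, $s<2p$. This also excludes $a>q$, since then $L^{a,s}\subset L^{q,1}$.

For $n\ge3$, take $\Phi=\phi(x_1,x_2)\zeta(x_3)\cdots\zeta(x_n)$ and $u=(\Phi_{,1},-\Phi_{,2},\Phi_{,3},\dots,\Phi_{,n})$. Then $e(u)_{2j}=0$ for $j\ne2$, $e(u)_{22}\le C$, and the other entries of $e(u)$ are controlled by (\ref{phi11}). Thus $\|e^+(u)\|_p\le C$. Since $\omega(u)_{12}=\Phi_{,12}$, Step 4 gives (\ref{lor}) again.
\end{proof}

\section{On the existence of a positive membrane tensor}

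We return to the plate. We say that a symmetric $T\in L^2(\Omega;\R^{2\times2})$ \emph{balances} $S$ if $\dv T=\dv S$ in $\Omega$.

\begin{remark}\label{bot}
If such a $T$ is positive semi-definite, then
$$\int_\Omega S:\nabla u\,dx=\int_\Omega T:\gamma\,dx-\frac12\int_\Omega T\nabla w\cdot\nabla w\,dx\le\int_\Omega T:\gamma\,dx .$$
Hence, for all $t>0$,
$$\inf_UJ_{tS}\ge-\frac{t^2}2\int_\Omega H^{-1}T:T\,dx .$$
This is the argument of \cite{Bo} in the clamped case. There the load is a bounded function, and $S$ is a bounded diagonal tensor obtained by integrating it.
\end{remark}

\begin{thm}\label{tensor}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain.
\begin{enumerate}
\item[(a)] If the symmetric part of $S$ is in $L^\infty$ and its skew part is in $L^{4,4/3}$, then $S$ is balanced by a positive definite $T\in L^2$. This covers every bounded $S$, and every skew $S\in L^r$ with $r>4$.
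\item[(b)] For each $s>4/3$ there is a skew $S\in L^{4,s}$, and for each $2\le r<\infty$ there is a symmetric $S\in L^r$, such that
$$\lim_{t\to\infty}t^{-2}\inf_UJ_{tS}=-\infty .$$
No positive semi-definite $T\in L^2$ balances these loads. In particular this occurs for a distribution of couples in $L^4$.
\end{enumerate}
\end{thm}

\begin{proof}
Under the assumptions of (a), H\"older's inequality in Lorentz spaces and (\ref{onesided}) with $p=2$ give
$$\int_\Omega S:\nabla u\,dx\le C_S\|e^+(u)\|_2\qquad\text{for all }u\in C_c^\infty(\Omega;\R^2).$$
The functional $a\mapsto C_S\|a^+\|_2$ is sublinear and continuous on symmetric $L^2$ fields. It dominates the linear form $e(u)\mapsto\int S:\nabla u$, which is well defined because $e(u)$ determines $u$. By the Hahn--Banach theorem, there is a symmetric $T_0\in L^2$ which balances $S$ and satisfies
$$\int_\Omega T_0:a\,dx\le C_S\|a^+\|_2\qquad\text{for all symmetric }a\in L^2.$$
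Testing with negative semi-definite $a$ shows that $T_0\ge0$. We take $T=T_0+I$.

For (b) we may assume $s<\infty$. Let $(u_j,w_j)$ be the pairs of Theorem \ref{example} with $p=2$, $N=j$ and $b=\delta/j$, placed in $\Omega$. Since $s'<4$, (\ref{lor}) shows that $\omega(u_j)$ is unbounded in $L^{4/3,s'}=(L^{4,s})^*$. By the uniform boundedness principle there is a skew $S\in L^{4,s}$ such that, after a change of its sign if necessary,
\begin{equation}\label{unb}
\sup_j\int_\Omega S:\nabla u_j\,dx=+\infty .
\end{equation}
In the symmetric case we take instead $N=1$ and $b=\delta/j$. By (iii), $\|e(u_j)\|_{r'}\ge cj^{1/r}$, so (\ref{unb}) holds for some symmetric $S\in L^r$.

In both cases we evaluate $J_{tS}$ at $(tu_j,\sqrt t\,w_j)$. For fixed $j$ the bending energy is $O(t)$. By (i),
$$\limsup_{t\to\infty}t^{-2}\inf_UJ_{tS}\le C-\int_\Omega S:\nabla u_j\,dx$$
with $C$ independent of $j$. The limit is thus $-\infty$, and Remark \ref{bot} rules out a positive semi-definite balancing tensor.
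\end{proof}

\begin{remark}
The proof of (a) is valid in every dimension $n\ge2$. So is the existence of a skew $S\in L^{4,s}$, $s>4/3$, with no positive semi-definite balancing tensor in $L^2$. For this one uses Corollary \ref{sharp}, the uniform boundedness principle and the inequality $T:e(u)\le e^+(u)\tr T$. The same threshold therefore governs the three-dimensional tensor of \cite[Section 5]{Bo}. We make no assertion about minimizers for that three-dimensional model.
\end{remark}

\section{The sharp energy bounds}

Beyond the classes of Theorem \ref{tensor}(a), the bending energy has to take part in the estimate. We first show how it limits the concentration of the slope.

\begin{lem}\label{slope}
For smooth pairs $(u,w)$ compactly supported in $\Omega$, with $C=C(\Omega)$,
$$\|\nabla w\|_4^4\le C\|\gamma\|_2^2+C\|\gamma\|_2^{3/2}\|\nabla^2w\|_2 .$$
\end{lem}

\begin{proof}
Extend all fields by zero and put $V=|x|^{-1}*|\gamma|$. By Young's inequality and Plancherel's theorem,
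$$\|V\|_{L^4(\Omega)}+\|\nabla V\|_2\le C\|\gamma\|_2 .$$
For each unit vector $\theta$, (\ref{eplus}) gives $-u(x)\cdot\theta\le\int_0^\infty|\gamma|(x+s\theta)\,ds$. Taking positive parts and integrating in $\theta$, we get $|u|\le CV$.

Now $|\nabla w|^2=2\tr\gamma-2\dv u$. Multiplying by $V^2$ and integrating by parts,
$$\int V^2|\nabla w|^2dx=2\int V^2\tr\gamma\,dx+4\int V\,\nabla V\cdot u\,dx\le C\|\gamma\|_2^3 .$$
Multiplying instead by $|\nabla w|^2$, and using the last estimate,
\begin{align*}
\int|\nabla w|^4dx&=2\int|\nabla w|^2\tr\gamma\,dx+4\int u\cdot\nabla^2w\,\nabla w\,dx\\
&\le C\|\nabla w\|_4^2\|\gamma\|_2+C\|\gamma\|_2^{3/2}\|\nabla^2w\|_2 .
\end{align*}
The conclusion follows by absorbing $\frac12\|\nabla w\|_4^4$ on the left.
\end{proof}

We are now able to prove the main result for the plate. Here $f\asymp g$ means that $cg\le f\le Cg$.

\begin{thm}\label{main}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain, let the plate be totally clamped, and let $2\le r\le\infty$. Then for $t\ge t_0$,
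$$\mathcal E_r(t)\asymp t^{4r/(2r-1)},\qquad
\mathcal E_r^c(t)\asymp\begin{cases}t^{16r/(9r-4)},&2\le r<4,\\ t^2\log t,&r=4,\\ t^2,&4<r\le\infty.\end{cases}$$
The first exponent is $2$ when $r=\infty$. The number $t_0$ and the constants depend only on $\Omega$, $H$, $\tilde H$ and $r$.
\end{thm}

\begin{proof}
\emph{Upper bounds.} Since $J_S$ is continuous on $U$, it is enough to consider smooth compactly supported pairs. Put $Y=2+\|\gamma\|_2+\|\nabla^2w\|_2$. The stored energy is at least $cY^2-C$. By Theorem \ref{korn} and (\ref{eplus}),
\begin{equation}\label{low}
\|\nabla u\|_1+\|\omega(u)\|_{4/3,4}\le CY .
\end{equation}
By Lemma \ref{slope} and then (\ref{null}),
\begin{equation}\label{high}
\|e(u)\|_2\le CY^{5/4},\qquad\|\omega(u)\|_2\le CY^{9/8}.
\end{equation}
H\"older's inequality gives
$$\|\nabla u\|_{r'}\le\|\nabla u\|_1^{1-2/r}\|\nabla u\|_2^{2/r}\le CY^{1+\frac1{2r}} .$$

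For the rotation, let first $2\le r\le4$ and $b=Y^{-1/2}$. By (\ref{high}),
$$\|\omega(u)^*\|_{L^{r'}(0,b)}\le Cb^{\frac12-\frac1r}Y^{9/8}=CY^{\frac78+\frac1{2r}} .$$
On $(b,\infty)$ we use (\ref{low}). If $r<4$, we integrate the bound $\omega(u)^*(\mu)\le CY\mu^{-3/4}$ and obtain $CYb^{1/4-1/r}$, which has the same order. If $r=4$, H\"older's inequality for the measure $d\mu/\mu$ on $(b,|\Omega|)$ gives $CY(\log Y)^{1/2}$. If $r>4$, (\ref{low}) applies directly on the whole half-line. Altogether,
$$\|\omega(u)\|_{r'}\le\begin{cases}CY^{\frac78+\frac1{2r}},&2\le r<4,\\CY(\log Y)^{1/2},&r=4,\\CY,&r>4.\end{cases}$$

The work of the load is at most $t\|\nabla u\|_{r'}$, and at most $t\|\omega(u)\|_{r'}$ if $S$ is skew. For $1\le a<2$ and $t,Y\ge2$ we have
$$CtY^a-cY^2\le C't^{2/(2-a)},\qquad CtY(\log Y)^{1/2}-cY^2\le C't^2\log t .$$
The four upper bounds follow.

\emph{Lower bounds.} Take a pair from Theorem \ref{example} with $p=2$, placed in $\Omega$. Let $\Lambda=\|\nabla u\|_{r'}$ for general loads, and $\Lambda=\|\omega(u)\|_{r'}$ for couples. Choose $S$ in the corresponding class with $\|S\|_r=t$ and $\int S:\nabla u=t\Lambda$. For $\tau>0$,
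$$J_S(\tau u,\sqrt\tau\,w)\le C_3\tau^2+C_3\tau(\delta^Nb)^{-2}-\tau t\Lambda .$$
Taking $\tau=t\Lambda/(4C_3)$, we obtain
\begin{equation}\label{test}
\inf_UJ_S\le-ct^2\Lambda^2\qquad\text{provided that}\qquad t\Lambda\ge2C_3(\delta^Nb)^{-2}.
\end{equation}
Each of the following choices satisfies this proviso, and also $b\le\delta/N$, when $t$ is large. Here $C_4$ is a sufficiently large constant.

For general loads take $N=1$. By (iii), $\Lambda\ge cb^{-1/r}$. The choice $b=C_4t^{-r/(2r-1)}$ gives $t^2\Lambda^2\ge ct^{4r/(2r-1)}$.

For couples with $r<4$ take $N=1$. By (ii), $\Lambda\ge cb^{1/4-1/r}$. The choice $b=C_4t^{-4r/(9r-4)}$ gives $t^2\Lambda^2\ge ct^{16r/(9r-4)}$.

For couples with $r=4$ take
$$N=\Big\lfloor\frac{\log t}{4\log(1/\delta)}\Big\rfloor,\qquad b=\frac\delta N .$$
Then $(\delta^Nb)^{-2}\le CN^2t^{1/2}$. By (\ref{lor}) with $q=s=4/3$ we have $\Lambda\ge cN^{1/2}$, so $t^2\Lambda^2\ge ct^2\log t$.

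For couples with $r>4$ take $N=1$ and $b=\delta$, so that $\Lambda\ge c$.

In each case (\ref{test}) gives the stated lower bound.
\end{proof}

\end{document}
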